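# CAN MEAN POOLING SORT TEXT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A text embedding is often the normalized average of a Transformer's final states. Why should different texts give different directions? Anonymous (2026) proved that, at a fixed length, they do so for almost all parameters of Llama-type models. That proof approximates hard attention and then controls two RMSNorm layers through successive perturbations. We prove the full theorem with a closed-form construction that needs no limit, derivative or error estimate. One attention head reads the input as a binary numeral, and the slope of the pooled vector sorts binary words lexicographically. The same three steps handle causal, bidirectional and grouped-query attention. Changing the base gives, at width four or more, one explicit model that separates all inputs simultaneously. All results concern exact arithmetic, and none certifies a trained checkpoint.

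## 1 INTRODUCTION

Text can often be reconstructed from its embedding (Morris et al., 2023). The main theorem of Anonymous (2026) shows that pooling itself need not be an obstacle: in Llama-type families, the normalized mean of the final states generically determines a sequence of known length. The theorem combines a standard criterion about analytic functions with the construction of *witnesses*, which are parameter settings at which two given inputs have noncollinear means. Nearly all the work lies in the witnesses.

The difficulty is cancellation. Two inputs may have different states whose differences disappear after the final RMSNorm, the average and the last normalization. The earlier proof excludes this by tracking a determinant through three nested choices of constants. We instead arrange that the attention outputs for one input are at least as large as those for the other *at every position*. Differences of one sign cannot cancel.

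**Contributions.**

1. **A simpler proof:** a geometric series and two monotone scalar functions replace the perturbation argument, with no additional hypothesis (Lemma A.2).
2. **An explicit simultaneous witness:** at width at least four, one parameter vector sorts all sequences of the given length. The earlier proof obtains simultaneous separation nonconstructively (Corollary A.4).
3. **General pooling weights:** the same argument determines exactly which nonnegative weights preserve generic injectivity (Corollary A.5).

## 2 RELATED WORK

**Injective representations.** Deducing generic injectivity from analyticity and a witness is an established method. Madden et al. (2024) apply it to a self-attention map, Nikolaou et al. (2026) to last-token states, and Vigasio & Li (2026) to the hidden states of diffusion language models. Nikolaou et al. also organize their witness around the first mismatch, as we do. These results do not treat a normalized mean of contextual states. For that observation, the only earlier proof we know is that of Anonymous (2026). We retain its analytic criterion, its single active head, its cosine scores and its use of three residual coordinates. None of its lemmas is assumed.

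**Transformer constructions.** Barbero et al. (2025) use RoPE (Su et al., 2024) to build heads whose attention depends only on position. Encoding bits by signs, so that normalization sees a constant magnitude, is a standard device; see Yang et al. (2025, Section 3.1). We use it for RMSNorm (Zhang & Sennrich, 2019).

**Numeral encodings.** Storing discrete data in the digits of one number is classical. Siegelmann & Sontag (1995) encode stacks this way, and Zaheer et al. (2017) encode sets. Our contribution is to observe that a RoPE head produces such a code with the same ordering at every position, and that this ordering survives RMSNorm, pooling and normalization.

## 3 OBSERVATION MODEL AND MAIN RESULT

### 3.1 Observations and Parameters

We use the model of Anonymous (2026). Fix a finite vocabulary $\mathcal V$, a length $T$ and a width $d$. On input $x\in\mathcal V^T$, the residual stream starts at the embeddings $E(x_i)\in\mathbb R^d$. Each block adds an attention branch and then a SiLU-gated MLP branch. Every branch ends in an output projection and reads the stream through an RMSNorm

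$$
z\longmapsto \frac{\gamma\odot z}{\sqrt{\|z\|_2^2/d+\epsilon}},
$$

with its own gain vector $\gamma$ and fixed stabilizer $\epsilon>0$.

Given normalized inputs $y_1,\dots,y_T$, one attention head contributes

$$
W_O\sum_{k\in\mathcal K_i}\alpha_{ik}W_Vy_k,
\qquad
\alpha_{ik}\propto\exp\big(\kappa\langle P_iW_Qy_i,\;P_kW_Ky_k\rangle\big)
$$

at position $i$. The weights sum to one over $\mathcal K_i$, which is $\{1,\dots,i\}$ for causal attention and $\{1,\dots,T\}$ for full attention. The scale $\kappa>0$ is fixed. The RoPE matrix $P_i$ rotates each plane of frequency $\omega$ by $\omega p_i$, where $p_1,\dots,p_T$ are consecutive integers. Each head has its own $W_Q$ and $W_O$, while heads may share $W_K$ and $W_V$ as in grouped-query attention. Projections may have biases.

A final RMSNorm produces states $h_i(x;\theta)$, and the observation is

$$
m_\theta(x)=\frac1T\sum_{i=1}^Th_i(x;\theta),
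\qquad
F_\theta(x)=\frac{m_\theta(x)}{\|m_\theta(x)\|_2}.
$$

The parameter $\theta\in\mathbb R^p$ lists all independent embedding, projection, bias and gain entries.

### 3.2 Generic Spherical Injectivity

Call a property *generic* if it holds on an open, dense set of parameters whose complement has Lebesgue measure zero.

**Theorem: generic spherical injectivity.** *Let $d\ge3$ and $T\ge2$. Put $L=T-1$ for causal attention and $L=2(T-1)$ for full attention. If some head has a RoPE plane whose frequency satisfies*

$$
0<\omega L\le\pi, \tag{1}
$$

*then $F_\theta$ is generically defined and injective on $\mathcal V^T$.*

**Architectural coverage.** This is the combined conclusion of Theorem A.1 and Lemmas A.2, A.4 and A.5 of Anonymous (2026), which assume the strict form of (1). We also reprove their abstract criterion in its original generality (Proposition A.1) and recover both of their model-specific corollaries (Corollary A.3).

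**Proof roadmap.** Label each token with a bit. Under (1), the attention scores fit on a decreasing arc of the cosine, so we can give each key at most half the weight of its predecessor. The first differing bit then outweighs all later bits together. A lexicographically larger word therefore has an attention output $u_i\ge0$ that is at least as large at every position, and strictly larger at the last. After the final RMSNorm, two coordinates of the state are a fixed multiple of

$$
\left(\frac{1}{\sqrt{C+u_i^2}},\ \frac{u_i}{\sqrt{C+u_i^2}}\right),\qquad C>0.
$$

The first decreases with $u_i$ and the second increases. The larger word thus has the steeper mean. Appendix A gives the complete proof.

## 4 COMPARISON WITH THE EARLIER PROOF

The earlier witness chooses an offset $r$ and uses the scores $M\cos(\omega(i-k-r))$ to select one key per query. Attention paid to the other keys is an error that must be bounded. Our scores are the single case $r=T-1$, and the weight on the other keys is what encodes the text. Table 1 lists the resulting simplifications. The passage from witnesses to generic parameters is essentially unchanged.

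| Task | Anonymous (2026) | This paper |
|---|---|---|
| Distinguish sequences | $T$ offset summaries, decoded inductively | First differing bit |
| Handle softmax | Approximation of hard attention, with error bounds | $\frac12+\dots+\frac1{2^t}<1$ |
| Pass the input RMSNorm | Embedding perturbation tending to zero | Division by a constant |
| Pass the final RMSNorm | Jacobian, limit of a determinant's derivative, Taylor expansion | Two monotone functions |
| Cover grouped and full attention | Two further lemmas | The same lemma |
| Choose constants | Three nested choices, two of them not explicit | Closed form |

Table 1: The two witness constructions.

## 5 LIMITATIONS

Like the original theorem, ours compares sequences of equal length and does not decide whether a particular checkpoint is exceptional. Our witnesses are not designed to withstand rounding. For example, Corollary A.4 places $n^T$ slopes in $[0,n-1]$, where $n=|\mathcal V|$, so some are exponentially close. We make no claim about practical reconstruction or about the necessity of (1).

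## 6 CONCLUSION

One RoPE head can make the direction of a mean-pooled embedding respect lexicographic order. This gives generic spherical injectivity without any approximation argument.

## AI-USE STATEMENT

This paper was written by an AI system. The proofs have not been machine-checked, and no experiments were run.

## REFERENCES

Anonymous. Does mean pooling erase text? Under double-blind review for ICLR 2027, 2026.

Federico Barbero, Alex Vitvitskyi, Christos Perivolaropoulos, Razvan Pascanu, and Petar Veličković. Round and round we go! What makes rotary positional encodings useful? In *International Conference on Learning Representations*, 2025. arXiv:2410.06205.

Liam Madden, Curtis Fox, and Christos Thrampoulidis. Next-token prediction capacity: General upper bounds and a lower bound for transformers. arXiv:2405.13718, 2024.

Boris S. Mityagin. The zero set of a real analytic function. *Mathematical Notes*, 107:529–530, 2020.

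John X. Morris, Volodymyr Kuleshov, Vitaly Shmatikov, and Alexander M. Rush. Text embeddings reveal (almost) as much as text. In *Proceedings of EMNLP*, pp. 12448–12460, 2023.

Giorgos Nikolaou, Tommaso Mencattini, Donato Crisostomi, Andrea Santilli, Yannis Panagakis, and Emanuele Rodolà. Language models are injective and hence invertible. In *International Conference on Learning Representations*, 2026. arXiv:2510.15511.

Hava T. Siegelmann and Eduardo D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50(1):132–150, 1995.

Jianlin Su, Murtadha Ahmed, Yu Lu, Shengfeng Pan, Wen Bo, and Yunfeng Liu. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*, 568:127063, 2024.

Simone Vigasio and Qiongxiu Li. Does noise hide the prompt? Provable injectivity and prompt recovery in diffusion language models. arXiv:2612.44796, 2026.

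Andy Yang, Christopher Watson, Anton Xue, Satwik Bhattamishra, Jose Llarena, William Merrill, Emile Dos Santos Ferreira, Anej Svete, and David Chiang. The transformer cookbook. arXiv:2510.00368, 2025.

Manzil Zaheer, Satwik Kottur, Siamak Ravanbakhsh, Barnabás Póczos, Ruslan Salakhutdinov, and Alexander J. Smola. Deep sets. In *Advances in Neural Information Processing Systems*, volume 30, 2017.

Biao Zhang and Rico Sennrich. Root mean square layer normalization. In *Advances in Neural Information Processing Systems*, volume 32, 2019.

## A PROOF OF GENERIC SPHERICAL INJECTIVITY

We use one external fact: if a real-analytic function on a connected open subset of $\mathbb R^p$ is not identically zero, its zero set has Lebesgue measure zero (Mityagin, 2020).

### A.1 The Generic Criterion

The following criterion is Theorem A.1 of Anonymous (2026). We include its standard proof.

**Proposition A.1 (Witnesses suffice).** *Let $\mathcal X$ be finite, let $\Omega\subseteq\mathbb R^p$ be open and connected, and let $\theta\mapsto m_\theta(x)\in\mathbb R^d$ be real analytic on $\Omega$ for each $x\in\mathcal X$. Suppose that each $m_\theta(x)$ is nonzero for some $\theta$, and that each pair $m_\theta(x),m_\theta(x')$ with $x\ne x'$ is noncollinear for some $\theta$. Then, generically in $\Omega$, the map $x\mapsto m_\theta(x)/\|m_\theta(x)\|_2$ is defined and injective on $\mathcal X$.*

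*Proof.* None of the finitely many analytic functions

$$
\|m_\theta(x)\|_2^2,
\qquad
\|m_\theta(x)\|_2^2\,\|m_\theta(x')\|_2^2-\langle m_\theta(x),m_\theta(x')\rangle^2\quad(x\ne x')
$$

vanishes identically. The union of their zero sets is therefore null and closed in $\Omega$, so its complement is open and dense. On that complement, the means are nonzero and pairwise noncollinear. □

### A.2 An Order-Preserving Witness

Write $m^{(1)}(x)$ and $m^{(2)}(x)$ for the first two coordinates of $m_\theta(x)$, and call $\rho(x)=m^{(2)}(x)/m^{(1)}(x)$ its *slope*.

**Lemma A.2 (The slope sorts binary words).** *Assume the hypotheses of the theorem. For every labelling $c:\mathcal V\to\{0,1\}$, there is a parameter setting at which $m^{(1)}(x)>0$ for all $x\in\mathcal V^T$, and $\rho(x)>\rho(x')$ whenever the word $c(x_1)\cdots c(x_T)$ is lexicographically larger than $c(x'_1)\cdots c(x'_T)$.*

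*Proof.* Select a head and a RoPE plane satisfying (1). Let $\epsilon_{\rm in}$ be the stabilizer of that head's input RMSNorm, and let $\epsilon_{\rm out}$ be that of the final RMSNorm. Let $q(\varphi)$ be the unit vector at angle $\varphi$ in the plane, $w$ the head's first value basis vector, and $e_1,\dots,e_d$ the standard basis of $\mathbb R^d$. With

$$
s=\sqrt{2/d+\epsilon_{\rm in}},\qquad M=\frac{\log2}{1-\cos\omega},
$$

define

$$
\begin{aligned}
E(v)&=e_1+(2c(v)-1)\,e_3,\\
W_Qe_1&=(sM/\kappa)\,q(0), & W_Ke_1&=s\,q\big(\omega(T-1)\big),\\
W_Ve_1&=W_Ve_3=(s/2)\,w, & W_Ow&=e_2.
\end{aligned}
$$

Set all gains to one and every remaining parameter to zero. All other heads and all MLPs then have zero output projections, so only the selected head changes the stream.

**Step 1: Each weight is at most half the previous one.** Every embedding has squared norm $2$, so the input RMSNorm divides it by $s$. The value at position $k$ is therefore $c(x_k)w$, and the score of key $k$ at query $i$ is

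$$
M\cos(\omega t),\qquad t=T-1+k-i.
$$

For either mask, $k\in\mathcal K_i$ implies $0\le t\le L$. If also $k+1\in\mathcal K_i$, then $t+1\le L$, and (1) places $\omega(t+\frac12)$ in $[\frac\omega2,\pi-\frac\omega2]$. Hence

$$
\cos(\omega t)-\cos(\omega(t+1))
=2\sin\tfrac\omega2\,\sin\big(\omega(t+\tfrac12)\big)
\ge2\sin^2\tfrac\omega2=1-\cos\omega.
$$

Consecutive scores thus fall by at least $\log 2$. The attention weights do not depend on the input, and they satisfy

$$
0<\alpha_{i,k+1}\le\tfrac12\alpha_{ik}\qquad(k,k+1\in\mathcal K_i). \tag{2}
$$

**Step 2: The first differing bit decides.** Put $u_i(x)=\sum_{k\in\mathcal K_i}\alpha_{ik}c(x_k)\ge0$. Suppose the words of $x$ and $x'$ first differ at position $j$, with $c(x_j)=1$ and $c(x'_j)=0$. If $j\notin\mathcal K_i$, every allowed key precedes $j$, so $u_i(x)=u_i(x')$. If $j\in\mathcal K_i$, then (2) gives

$$
u_i(x)-u_i(x')\ \ge\ \alpha_{ij}\Big(1-\sum_{t=1}^{T-j}2^{-t}\Big)>0. \tag{3}
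$$

Thus $u_i(x)\ge u_i(x')$ for every $i$, with strict inequality at $i=T$.

**Step 3: RMSNorm and pooling keep the order.** The stream entering the final RMSNorm is $e_1+u_i(x)e_2\pm e_3$, whose squared norm is $2+u_i(x)^2$. With $C=2+d\epsilon_{\rm out}$, we obtain

$$
m^{(1)}(x)=\frac{\sqrt d}{T}\sum_{i=1}^T\frac{1}{\sqrt{C+u_i(x)^2}},
\qquad
m^{(2)}(x)=\frac{\sqrt d}{T}\sum_{i=1}^T\frac{u_i(x)}{\sqrt{C+u_i(x)^2}}. \tag{4}
$$

On $[0,\infty)$, the function $1/\sqrt{C+u^2}$ is positive and strictly decreasing, while $u/\sqrt{C+u^2}$ is nonnegative and strictly increasing. Step 2 now gives

$$
0<m^{(1)}(x)<m^{(1)}(x'),\qquad m^{(2)}(x)>m^{(2)}(x')\ge0,
$$

and therefore $\rho(x)>\rho(x')$. □

**Proof of the theorem.** The map $\theta\mapsto m_\theta(x)$ is real analytic on $\mathbb R^p$, since it is composed of polynomials, exponentials, and reciprocals and square roots of strictly positive quantities. Lemma A.2, with any labelling, makes every mean nonzero. Given $x\ne x'$, let $j$ be their first mismatch and take $c(v)=\mathbf 1\{v=x_j\}$. The lemma gives their means different slopes, so the means are noncollinear. Proposition A.1 applies. □

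### A.3 Model Specializations and Scope

**Corollary A.3 (Six model families).** *Consider the exact-real raw-text families of Llama-2, Llama-3.1, Nemotron-3, GritLM, Jina-v4 and Llama-Nemotron-1B, as defined in Appendix A.5 of Anonymous (2026). For each family and each $2\le T\le4096$, the map $F_\theta$ is generically defined and injective on the length-$T$ sequences of text tokens.*

*Proof.* We use only the definitions of these families. Each has $d\ge2048$ and the form given in Section 3.1, subject to two additions:

- Nemotron-3 multiplies queries by $1+0.1\log(1+\lfloor p_i/16384\rfloor)$. This equals one for $p_i=i-1<4096$.
- Jina-v4 has multi-axis RoPE, which is ordinary RoPE on text-only inputs, and additive low-rank adapters. The adapter entries enter the projections polynomially, so analyticity is preserved. We set them to zero in the witness.

Each family has RoPE base $b\ge10^4$ and head dimension $d_h\in\{64,128\}$. Its frequency rescaling, if any, keeps frequencies positive and does not increase them. The slowest plane therefore satisfies

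$$
0<\omega\le b^{-(d_h-2)/d_h}\le10^{-31/8}<1.34\times10^{-4}.
$$

Since $L\le8190$, we have $\omega L<1.1<\pi$, and the theorem applies. □

This contains Corollaries A.3 and A.6 of Anonymous (2026), which treat Llama-2 for $2\le T\le4096$ and all six families for $T\in\{8,16,32\}$. The case $T=1$ also follows: then $\alpha_{11}=1$, and Steps 2 and 3 apply without Step 1.

### A.4 Larger Bases and Weighted Pooling

The following extensions are not needed for the theorem. Both assume its hypotheses and $n=|\mathcal V|\ge2$.

**Corollary A.4 (One witness for all sequences).** *If $d\ge4$, there is an explicit parameter setting at which $\rho$ is strictly increasing on $\mathcal V^T$ in lexicographic order.*

*Proof.* Identify $\mathcal V$ with $\{0,\dots,n-1\}$. In the construction of Lemma A.2, use instead

$$
E(v)=e_1+v\,e_3+\sqrt{n^2-v^2}\,e_4,\qquad W_Ve_1=0,\qquad W_Ve_3=s\,w,
$$

$$
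s=\sqrt{(1+n^2)/d+\epsilon_{\rm in}},\qquad M=\frac{\log n}{1-\cos\omega}.
$$

All embeddings have squared norm $1+n^2$. Step 1 now gives $\alpha_{i,k+1}\le\alpha_{ik}/n$, and the head computes $u_i(x)=\sum_{k\in\mathcal K_i}\alpha_{ik}x_k$. If $x_j>x'_j$ at the first mismatch and $j\in\mathcal K_i$, then (3) becomes

$$
u_i(x)-u_i(x')\ge\alpha_{ij}\Big(1-(n-1)\sum_{t=1}^{T-j}n^{-t}\Big)=\alpha_{ij}\,n^{j-T}>0.
$$

The outputs at the other positions agree, as before. Step 3 applies with $C=1+n^2+d\epsilon_{\rm out}$. □

**Corollary A.5 (Pooling weights).** *Replace the mean by $\sum_ia_ih_i$, for fixed $a_i\ge0$ with $\sum_ia_i=1$. With full attention, the normalized output is generically defined and injective on $\mathcal V^T$. With causal attention, this holds if and only if $a_T>0$.*

*Proof.* Replace the weights $1/T$ in (4) by $a_i$. The inequalities of Step 3 remain strict if some $i$ has $a_i>0$ and $j\in\mathcal K_i$. This always holds for full attention, and it holds for causal attention when $a_T>0$. Proposition A.1 then applies as before. If attention is causal and $a_T=0$, the pooled vector does not depend on $x_T$, so injectivity fails for every $\theta$. □

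### A.5 A Worked Example

Take causal attention with $T=3$ and $\omega=\pi/2$, so that $M=\log2$. On the binary word $c_1c_2c_3$, the head of Lemma A.2 computes exactly

$$
(u_1,u_2,u_3)=\Big(c_1,\ \frac{2c_1+c_2}{3},\ \frac{4c_1+2c_2+c_3}{7}\Big).
$$

The words $001$, $010$ and $100$ have identical token counts. Their outputs are $(0,0,\frac17)$, $(0,\frac13,\frac27)$ and $(1,\frac23,\frac47)$. Each triple dominates the preceding one coordinatewise, so by (4) the three pooled slopes strictly increase.
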